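\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\E}{{\bf E}}
\newcommand{\Var}{{\bf Var}}
\newcommand{\bl}{{\rm bl}}
\newcommand{\fr}{{\rm fr}}

\begin{document}

\title{Non-Adaptive Randomized Group Testing\\ with Limited Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The tests of a random incidence design (RID) can be drawn by laboratories that never talk to each other. The designs with the fewest tests require the laboratories to coordinate their random choices. We ask how many tests are needed to find at most $d$ defective items among $n$ when the laboratories may exchange only $r$ bits.

We determine this number up to a factor $1+o(1)$ for $d=n^\theta$, every $0<\theta<1$ and every $r$. For $\theta\ge 0.41$ it is
$$e\,d\ln\frac dK+\frac{d\ln K}{\ln^22},\qquad K=\min(2^r,d).$$
In this range, $(1+o(1))\log_2 d$ bits are therefore necessary and sufficient to match the best unrestricted algorithm. With no communication the RID is optimal for every $\theta$, even if each laboratory has its own distribution. The lower bound holds for all test distributions and all decoders. For $\theta\ge1/2$ the matching algorithm has linear decoding time.
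\end{abstract}

\section{Introduction}
Group testing goes back to Dorfman's proposal to screen blood samples in pools~\cite{D43}. One negative answer clears a whole pool, so a few sick people can be found in a large population with few tests. The survey~\cite{AJS19} describes the history and the applications.

Formally, there is an unknown set $I\subseteq[n]$ of at most $d$ {\it defective items}. A {\it test} is a set $a\subseteq[n]$. It is {\it positive} if it meets $I$ and {\it negative} otherwise. A {\it non-adaptive randomized algorithm} draws all its tests $a_1,\ldots,a_m$ in advance. We view them as the rows of a {\it test matrix} $M$ and write $T(I,M)$ for the vector of answers. For every fixed $I$, a decoder that sees $M$ and $T(I,M)$ must output $I$ with probability at least $1-\delta$. Randomness is essential here: it gives $O(d\log n)$ tests, while for deterministic algorithms the number of tests grows nearly quadratically in $d$ until it reaches~$n$~\cite{DR82}.

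In the {\it random incidence design} (RID), also called the Bernoulli design, the entries of $M$ are independent and identically distributed. Bshouty, Diab, Kawar and Shahla~\cite{BDKS17} pointed out that its rows can be produced by separate laboratories with no communication. They called an algorithm {\it strongly non-adaptive} if its rows are independent samples from one distribution, and asked which distribution is best. Bshouty, Haddad and Haddad-Zaknoon~\cite{BHH20} computed the number of tests that four standard designs need for disjunctness. The two that are not strongly non-adaptive need fewer tests.

The same gap is known for arbitrary decoders when $d=n^\theta$. Let
$$\psi(y)=y\ln(1/y),\qquad h(y)=\psi(y)+\psi(1-y).$$
For exactly $d$ defective items, Scarlett and Cevher~\cite{SC16} and Aldridge~\cite{A17} showed that the best RID needs asymptotically
\begin{equation}\label{rid}
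\min_{0<y<1}\max\left(\frac{\theta}{\psi(y)},\frac{1-\theta}{h(y)}\right)d\ln n
\end{equation}
tests. Designs with (nearly) constant column weight do better~\cite{JAS19,CGHL19}, and Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick~\cite{CGHL20} proved that the optimum over all designs is
\begin{equation}\label{opt}
\max\left(\frac{\theta}{\ln^22},\frac{1-\theta}{\ln 2}\right)d\ln n.
\end{equation}
For large $\theta$ these are about $2.718\,d\ln d$ and $2.081\,d\ln d$. The rows of the optimal designs are dependent, so the laboratories have to communicate to draw them. This suggests the question of the present paper: {\it how many tests are needed if the laboratories may exchange only $r$ bits?}

We use the following model. In an {\it $r$-bit algorithm} there is a random {\it seed} $\sigma$ that takes at most $2^r$ values, and the tests $a_1,\ldots,a_m$ are independent given $\sigma$. The distribution of $a_t$ is arbitrary and may depend on both $t$ and $\sigma$. The decoder also sees $\sigma$. This covers any protocol in which $m$ laboratories with a common plan and unlimited private randomness write at most $r$ bits on a public board and then do one test each. Indeed, given the contents of the board, their private random strings are independent~\cite{KN97}. Strongly non-adaptive algorithms are a special case of $0$-bit algorithms. Let $m(n,d,r,\delta)$ be the least number of tests of an $r$-bit algorithm.

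Throughout the paper $n\to\infty$,
$$d=n^{\theta+o(1)}\ \mbox{ with }\ 0<\theta<1,\qquad \min\left(1,\frac{r}{\log_2d}\right)\to\rho .$$
Let $c(\theta,\rho)$ be the minimum of $\alpha+\beta$ over all $\alpha,\beta\ge0$ and $y\in[0,1]$ such that
\begin{eqnarray}
\alpha\,\psi(y)&\ge&\theta(1-\rho),\label{C1}\\
\beta\ln^22&\ge&\theta\rho,\label{C2}\\
\alpha\,h(y)+\beta\ln2&\ge&1-\theta.\label{C3}
\end{eqnarray}

\begin{theorem}\label{main}
For every fixed $0<\delta<1$,
$$m(n,d,r,\delta)=(c(\theta,\rho)+o(1))\,d\ln n.$$
The same holds if the number of defective items is known to be exactly $d$.
\end{theorem}

The curve runs from (\ref{rid}) at $\rho=0$ to (\ref{opt}) at $\rho=1$. In particular, Aldridge's lower bound for the RID holds for every algorithm with $o(\log d)$ bits of communication. To our knowledge, (\ref{opt}) was the best lower bound for $r$-bit algorithms, even for $r=0$. As for upper bounds, Newman's sampling argument~\cite{N91} (see also Ahlswede~\cite{A78}) reaches (\ref{opt}) with $\log_2d+O(\log\log n)$ bits. We know of no earlier improvement on (\ref{rid}) with $\rho<1$. A trade-off of a similar kind, between shared randomness and samples, is known in distributed hypothesis testing~\cite{ACHST20}.

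The reason for the trade-off is as follows. Suppose there are $K$ seeds. For each seed, an adversary can list the tests that are likely to contain a given item and spoil them with a few other defective items. It can afford this for about $d/K$ items. These items can then be detected only through entries of $M$ that are hard to predict, and such entries behave like those of a RID. This gives~(\ref{C1}). Conversely, we show that there are $K$ fixed matrices such that, for every $I$, most of them take care of all but about $d/K$ defective items. A private RID handles the rest.

Several ingredients come from earlier work. Bounding the probability that an item is masked by a correlation inequality is the method of~\cite{MT11,A19,CGHL20,BPS22}. Discarding large tests and items of large degree follows~\cite{CGHL20}. Our two decoders are the SSS and DD decoders of~\cite{ABJ14}, and treating near and far alternatives to $I$ separately follows~\cite{SC16,CGHL19}. The main new steps are the construction of one hard distribution for all seeds, the splitting of an arbitrary random test into a blocked part and a free part, and the algorithm for $0<\rho<1$.

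Section~\ref{SC} evaluates $c(\theta,\rho)$. Section~\ref{SL} proves the lower bound and Section~\ref{SU} gives the algorithm. Section~\ref{SO} lists open problems. The Appendix contains the standard facts (F1)--(F4) that we use and the more routine estimates. We write $L=\ln n$, assume that $n$ is large, and use ``w.h.p.'' for ``with probability $1-o(1)$''.

\section{The Constant $c(\theta,\rho)$}\label{SC}
In this section we put the constant in explicit form. We start with two facts that are also needed later.

\begin{lemma}\label{form}
(a) The value $c(\theta,\rho)$ does not change if (\ref{C2}) is replaced by
\begin{equation}\label{C4}
\alpha\,\psi(y)+\beta\ln^22\ge\theta .
\end{equation}
(b) For $\rho=0$ the minimum is attained with $\beta=0$.
\end{lemma}
\begin{proof}
(a) Conditions (\ref{C1}) and (\ref{C2}) imply (\ref{C4}). Conversely, assume (\ref{C1}), (\ref{C3}) and (\ref{C4}). Decrease $\alpha$ and increase $\beta$ by the same amount until (\ref{C1}) is an equality. This preserves (\ref{C3}) and (\ref{C4}), since $h\le\ln2$ and $\psi\le1/e<\ln^22$. Now (\ref{C4}) is the same as (\ref{C2}).

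(b) Since $\psi$ and $h$ are concave and non-negative, we may replace $(\alpha,\beta,y)$ by $(\alpha+\beta,\,0,\,(\alpha y+\beta/2)/(\alpha+\beta))$.\qed
\end{proof}

By (b), $c(\theta,0)$ is the constant in (\ref{rid}). For $\rho=1$ we may take $\alpha=0$, which gives the constant in (\ref{opt}). Let $\theta^*=\ln2/(1+\ln2)=0.409\ldots$

\begin{lemma}
If $\theta\ge\theta^*$ then $c(\theta,\rho)=\theta\left(e(1-\rho)+\rho/\ln^22\right)$. The least $\rho$ with $c(\theta,\rho)=c(\theta,1)$ is
$$0\ \mbox{ for }\theta\le\frac13,\qquad \frac{3\theta-1}{(2-1/\ln2)\,\theta}\ \mbox{ for }\frac13\le\theta\le\theta^*,\qquad 1\ \mbox{ for }\theta\ge\theta^*.$$
\end{lemma}
\begin{proof}
Conditions (\ref{C1}) and (\ref{C2}) force $\alpha\ge e\theta(1-\rho)$ and $\beta\ge\theta\rho/\ln^22$. Take equality in both and $y=1/e$. Since $e\,h(1/e)=1.788\ldots>1/\ln2$, the left side of (\ref{C3}) is at least $\theta/\ln2$, which is at least $1-\theta$ for $\theta\ge\theta^*$. This proves both claims for $\theta\ge\theta^*$.

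For $\theta\le\theta^*$ we have $c(\theta,1)=(1-\theta)/\ln2$. If $\alpha+\beta$ has this value, then (\ref{C3}) holds exactly when $y=1/2$ or $\alpha=0$, so we may assume $y=1/2$. The value is then feasible if and only if $2\theta(1-\rho)+\theta\rho/\ln2\le1-\theta$.\qed
\end{proof}

For $\theta\ge\theta^*$, communication thus saves tests at the constant rate of $(e\ln2-1/\ln2)d\approx0.441d$ tests per bit, up to $\log_2d$ bits. Some values for this range are listed below.

\begin{center}
\begin{tabular}{|c||c|c|c|c|c|}\hline
$r/\log_2d$ & $0$ & $1/4$ & $1/2$ & $3/4$ & $\ge1$\\ \hline
\ $m/(d\ln d)$\ \ &\ $2.718$\ \ &\ $2.559$\ \ &\ $2.400$\ \ &\ $2.241$\ \ &\ $2.081$\ \ \\ \hline
\end{tabular}
\end{center}

\section{A Lower Bound for $r$-Bit Algorithms}\label{SL}
In this section we prove

\begin{theorem}\label{low}
Let $c'<c(\theta,\rho)$. For every $r$-bit algorithm with $m\le c'dL$ tests there is a set $I$, $|I|\le d$, on which it succeeds with probability $o(1)$. This holds even if the decoder outputs a list of $n$ sets and succeeds whenever $I$ is on the list.
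\end{theorem}

The list version also gives the lower bound for exactly $d$ defective items. Given an algorithm for that problem, reserve $d$ dummy items. For each $j=0,\ldots,d$, run its decoder as if the first $j$ dummy items were defective. This produces a list of $d+1$ sets for the problem with at most $d$ defective items among $n-d$.

We construct a distribution on $I$ under which the algorithm fails w.h.p.\ for each seed. All $o(1)$ terms below are uniform in the seed. By averaging, we may assume that the decoder is deterministic.

\subsection{Blocked and Free Entries}
Fix a seed $\sigma$ and condition on it. Let $p=(1-1/L)d/n$. Call a test {\it big} if it has more than $L^2/p$ items. Call an item {\it busy} if the expected number of non-big tests that contain it exceeds $L^4$. There are at most $m/(pL^2)=O(n/L)$ busy items.

Define the {\it reduced test} $b_t$ to be empty if $a_t$ is big, and to be $a_t$ without its busy items otherwise. The tests $b=(b_1,\ldots,b_m)$ are independent, and $\sum_t\Pr[z\in b_t]\le L^4$ for every item $z$. Let $\Delta=2L^4$. By the Chernoff bound,
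\begin{equation}\label{deg}
\Pr[\mbox{some item is in more than $\Delta$ reduced tests}]\le ne^{-L^4/3}.
\end{equation}

\begin{lemma}\label{block}
For each $t$ there is a set $J_t$ of at most $L$ items such that, for every item $z$,
$$\Pr[z\in b_t\mbox{ and }b_t\cap J_t=\emptyset]\le1/L.$$
\end{lemma}
\begin{proof}
Start with $J_t=\emptyset$ and add a violating item as long as there is one. Each step lowers $\Pr[b_t\cap J_t=\emptyset]$ by more than $1/L$.\qed
\end{proof}

Call a pair $(t,z)$ {\it predictable} if $\Pr[z\in b_t]>1/L$. Each item is in at most $L^5$ predictable pairs. Let $N_\sigma(z)$ be the union of the sets $J_t$ over the predictable pairs $(t,z)$. Then $|N_\sigma(z)|\le L^6$.

We split $b_t$ into a {\it blocked part} $b_t^\bl$ and a {\it free part} $b_t^\fr=b_t\setminus b_t^\bl$. If $b_t$ misses $J_t$ then $b_t^\bl=\emptyset$. Otherwise $b_t^\bl$ consists of the items $z\in b_t\setminus J_t$ for which $(t,z)$ is predictable. Note that
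\begin{equation}\label{blk}
z\in b_t^\bl\ \Longrightarrow\ b_t\mbox{ contains an item of }N_\sigma(z)\mbox{ other than }z.
\end{equation}
Call an item {\it regular} if it is not busy and lies in no $J_t$. All but $o(n)$ items are regular. By Lemma~\ref{block} and the definition of predictable pairs,
\begin{equation}\label{free}
\Pr[z\in b_t^\fr]\le1/L\quad\mbox{for all $t$ and all regular $z$.}
\end{equation}

Let $U_{t,z}=(1-p)^{|b_t|-1}$ if $z\in b_t^\fr$, and $U_{t,z}=0$ otherwise. Let $V_{t,z}=-\ln(1-(1-p)^{|b_t|-1})$ if $z\in b_t^\bl$, and $V_{t,z}=0$ otherwise. By (\ref{blk}), $V_{t,z}$ is finite. Put $Y_t=(1-p)^{|b_t|}$ and
$$u(z)=\sum_t\E U_{t,z},\qquad v(z)=\sum_t\E V_{t,z},\qquad H=\sum_t\E\, h(Y_t).$$
Let $\bar u$ and $\bar v$ be the averages of $u(z)$ and $v(z)$ over all $n$ items.

\begin{lemma}\label{prof}
There are $\alpha,\beta\ge0$ and $y\in[0,1]$ with $\alpha+\beta=m/(dL)$ such that
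$$\bar u\le(\alpha\psi(y)+o(1))L,\quad \bar v\le(\beta\ln^22+o(1))L,\quad H\le(\alpha h(y)+\beta\ln2)\,dL.$$
\end{lemma}
\begin{proof}
Let $\ell=|b_t|$ and $\phi_t=|b_t^\fr|/\ell$, with $\phi_t=1$ if $\ell=0$. Since $p\ell\le\ln(1/Y_t)$,
$$\sum_zU_{t,z}=\phi_t\,\ell(1-p)^{\ell-1}\le\frac{\phi_t\psi(Y_t)}{p(1-p)}.$$
If $\phi_t<1$ then $\ell\ge2$. In that case $x=(1-p)^{\ell-1}$ satisfies $1-x\ge p$ and $\ell\le1+\ln(1/x)/p$. Hence, by Lemma~\ref{calc}(a) in the Appendix, in all cases
$$\sum_zV_{t,z}\le(1-\phi_t)\left(\frac{\ln^22}{p}+\ln\frac1p\right).$$
Also $h(Y_t)\le\phi_th(Y_t)+(1-\phi_t)\ln2$. Define
$$\alpha=\frac{\sum_t\E\phi_t}{dL},\qquad\beta=\frac{\sum_t\E[1-\phi_t]}{dL},\qquad y=\frac{\sum_t\E[\phi_tY_t]}{\sum_t\E\phi_t},$$
with $y$ arbitrary if $\alpha=0$. Take expectations in the three inequalities and sum over~$t$. The result follows from Jensen's inequality for $\psi$ and $h$, and from $np=(1-o(1))d$.\qed
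\end{proof}

By Lemma~\ref{form}(a) and compactness, there is a constant $\epsilon>0$ such that every $(\alpha,\beta,y)$ with $\alpha+\beta\le c'$ violates one of (\ref{C1}), (\ref{C4}), (\ref{C3}) by at least $4\epsilon$. By Lemma~\ref{prof}, we can therefore assign to each seed one of three types:
\begin{itemize}
\item Type 1: $\bar u\le(\theta(1-\rho)-3\epsilon)L$. This is impossible if $\rho=1$.
\item Type 2: $\bar u+\bar v\le(\theta-3\epsilon)L$.
\item Type 3: $H\le(1-\theta-3\epsilon)dL$.
\end{itemize}

\subsection{The Hard Distribution}
If $\rho<1$, let $\tau=\lfloor d/(2^rL^9)\rfloor=n^{\theta(1-\rho)+o(1)}$. If $\rho=1$, let $\tau=0$. Choose a uniformly random set $R$ of $\tau$ items and put
$$J=\Big(\bigcup_\sigma\bigcup_{z\in R}N_\sigma(z)\Big)\setminus R.$$
Then $|J\cup R|\le2d/L^3$. Let $I_0$ contain each item of $[n]$ with probability $p$, and let $R_0$ contain each item of $R$ with probability $1/3$, all independently. The defective set is
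$$I=I_0\cup R_0\cup J.$$
It is independent of the seed and the tests. W.h.p.\ $|I|\le d$ and $|I\setminus(J\cup R)|\ge(1-2/L)d$. Also, every big test contains at least $L^2/2$ defective items, except with probability $me^{-L^2/8}$.

We reveal $R$ to the decoder. Given $R$, the items are defective independently. Those in $J$ are always defective, and each other item is defective with a probability in $[p,2/5]$.

Call an item $z$ {\it masked} if every reduced test that contains $z$ meets $I\setminus\{z\}$. This event does not depend on whether $z\in I$. In the next two lemmas $\sigma$ and $R$ are fixed.

\begin{lemma}\label{mask}
A regular item $z$ is masked with probability at least
$$\exp\left(-\frac{u(z)+v(z)}{1-1/L}\right).$$
If $N_\sigma(z)\subseteq J$, the term $v(z)$ can be omitted.
\end{lemma}
\begin{proof}
Fix $b$. The event that $b_t$ either misses $z$ or meets $I\setminus\{z\}$ is increasing in $I$, and its probability is at least $\xi_t=(1-U_{t,z})e^{-V_{t,z}}$. By (F1) and the independence of the tests, $z$ is masked with probability at least $\prod_t\E\xi_t$.

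Let $x=\E U_{t,z}$. By (\ref{free}), $x\le1/L$. Apply Jensen's inequality to the probability measure with density $(1-U_{t,z})/(1-x)$. Since $1-x\ge e^{-x/(1-x)}$, we get
$$\E\xi_t\ge(1-x)\exp\left(-\frac{\E V_{t,z}}{1-x}\right)\ge\exp\left(-\frac{\E U_{t,z}+\E V_{t,z}}{1-1/L}\right).$$
If $N_\sigma(z)\subseteq J$, then by (\ref{blk}) we can use $\xi_t=1-U_{t,z}$ instead.\qed
\end{proof}

\begin{lemma}\label{conc}
Let $G$ be a fixed set of items and let $X$ be the number of masked items in $G\cap I$. Then $\Var X=O(L^8)\cdot\E X+o(1)$.
\end{lemma}
\begin{proof}
Since $I$ and $b$ are independent and the variance is a convex functional,
$$\Var X=\E\,\Var[X|I]+\Var\,\E[X|I]\le\E\,\Var[X|I]+\E\,\Var[X|b].$$

Fix $I$, and for $z\in I$ let $x_{t,z}=\Pr[b_t\cap I=\{z\}]$. Then $z$ is masked with probability $\prod_t(1-x_{t,z})$. Two distinct items $z,z'\in I$ are both masked with probability $\prod_t(1-x_{t,z}-x_{t,z'})$. So the covariances are non-positive and $\Var[X|I]\le\E[X|I]$.

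Now fix $b$ in which every item is in at most $\Delta$ tests. The set of masked defective items is increasing in $I$. When an item $i$ is removed from $I$, this set loses at most $\Delta+1$ items: $i$ itself and at most one item in each test of $i$. Each masked defective item $z$ is lost for at most $\Delta+1$ choices of $i$: $z$ itself and at most one item in each test of $z$. Therefore
$$\sum_{i\in I}\big(X(I)-X(I\setminus\{i\})\big)^2\le(\Delta+1)^2X(I),$$
and (F2) gives $\Var[X|b]\le(\Delta+1)^2\E[X|b]$. By (\ref{deg}), the other values of $b$ contribute at most $n^3e^{-L^4/3}$.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{low}}
Since $|I|\le d$ w.h.p., it is enough to show that for each seed the success probability under the hard distribution is $o(1)$.

\medskip\noindent{\bf Seeds of types 1 and 2.} We first find a set $G$ of regular items, disjoint from $J$, for which the variable $X$ of Lemma~\ref{conc} has $\E X\ge n^\epsilon$.

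For type 1, Markov's inequality gives at least $\epsilon n$ items with $u(z)\le(\theta(1-\rho)-2\epsilon)L$. At least $\epsilon n/2$ of them are regular, and w.h.p.\ $R$ contains at least $\epsilon\tau/3$ of these. A regular item $z$ is not in $N_\sigma(z)$. So the expected number of regular $z\in R$ with $N_\sigma(z)\cap R\ne\emptyset$ is at most $\tau^2L^6/n=o(\tau)$. Hence w.h.p.\ $R$ contains a set $G$ of at least $\epsilon\tau/4$ regular items with $u(z)\le(\theta(1-\rho)-2\epsilon)L$ and $N_\sigma(z)\subseteq J$. Fix such an $R$. By Lemma~\ref{mask},
$$\E X=\Omega\big(\tau\, n^{-\theta(1-\rho)+2\epsilon}\big)\ge n^\epsilon.$$

For type 2, fix any $R$. Markov's inequality gives a set $G$ of at least $\epsilon n/2$ regular items outside $J$ with $u(z)+v(z)\le(\theta-2\epsilon)L$. By Lemma~\ref{mask}, $\E X=\Omega(np\cdot n^{-\theta+2\epsilon})\ge n^\epsilon$.

In both cases Lemma~\ref{conc} and Chebyshev's inequality give $X\ge n^\epsilon/2$ w.h.p. Assume this. Assume also that each item is in at most $\Delta$ reduced tests and each big test has at least $L^2/2$ defective items. For each of the $X$ masked items and each reduced test that contains it, choose another defective item of that test as a witness. Join two of the $X$ items if one is a witness for the other. This graph has at most $\Delta X$ edges, so by Tur\'an's theorem it has an independent set of size at least $X/(2\Delta+1)$. Let $Z$ be an independent set of size $\lfloor L^2/4\rfloor$.

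We have $T(I\setminus Z,M)=T(I,M)$. Indeed, big tests stay positive. The items of $Z$ are not busy, so any other test that meets $Z$ contains a witness outside $Z$. Since $Z\cap J=\emptyset$, the prior probability of $I$ is at most $(2/3)^{|Z|}\le n^{-2}$ times that of $I\setminus Z$. Thus w.h.p.\ the posterior probability of the true set, given all that the decoder sees, is at most $n^{-2}$. A list of $n$ sets therefore contains $I$ with probability at most $o(1)+1/n$.

\medskip\noindent{\bf Seeds of type 3.} Fix $R$. Let $Q_b$ be the product distribution on $\{0,1\}^m$ whose $t$th coordinate is $0$ with probability $Y_t$. Let $W=-\ln Q_b(T(I_0,b))$. Then $\E[W|b]=\sum_th(Y_t)$, which has mean $H$ and variance at most $m$.

If $b_t\ne\emptyset$, then both $Y_t$ and $1-Y_t$ are at least $e^{-2L^2}$. So, outside the event in (\ref{deg}), removing an item from $I_0$ changes $W$ by at most $2L^2\Delta$, and (F2) gives $\Var[W|b]=O(dL^{12})$. By Chebyshev's inequality, $W\le(1-\theta-2\epsilon)dL$ w.h.p. For a given $b$, at most $e^{(1-\theta-2\epsilon)dL}$ values of $T(I_0,b)$ satisfy this inequality.

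When all big tests are positive, $T(I,M)$ is determined by $M$, $T(I_0,b)$, $R_0$ and the set of busy items in $I_0$. By Markov's inequality, the last set has at most $d/\sqrt L$ items w.h.p. There are then $e^{o(dL)}$ choices for this set and $R_0$. Hence w.h.p.\ the output list is contained in a family of at most $e^{(1-\theta-\epsilon)dL}$ sets that depends only on $\sigma$, $R$ and $M$.

On the other hand, w.h.p.\ $|I\setminus(J\cup R)|\ge(1-2/L)d$. Each set with this property has probability at most $p^{(1-2/L)d}=e^{-(1-\theta+o(1))dL}$. So $I$ is on the list with probability at most $o(1)+e^{-(\epsilon+o(1))dL}=o(1)$.\qed

\section{An Algorithm with $r$ Bits of Communication}\label{SU}
In this section we prove the following, which together with Theorem~\ref{low} gives Theorem~\ref{main}.

\begin{theorem}\label{up}
Let $c'>c(\theta,\rho)$. There is an $r$-bit algorithm with at most $c'dL$ tests that finds each set of at most $d$ defective items with probability $1-o(1)$. If $\theta\ge1/2$, its decoding time is linear in the size of the test matrix.
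\end{theorem}

\subsection{The Algorithm}
Assume for now that $\rho>0$. Take an optimal $(\alpha,\beta,y)$. We may assume $0<y<1$, since $\psi$ and $h$ vanish at $0$ and $1$. Increase $\alpha$ and $\beta$ slightly, keeping $\alpha+\beta<c'$. Then, for some $0<\epsilon<1$,
\begin{equation}\label{slack}
\begin{gathered}
\lambda_1:=\alpha\psi(y)\ge\theta(1-\rho)+3\epsilon,\qquad\lambda_2:=\beta\ln^22\ge\theta\rho+3\epsilon,\\
\alpha h(y)+\beta\ln2\ge1-\theta+3\epsilon.
\end{gathered}
\end{equation}
Let $K=2^{\min(r,\lfloor\log_2d\rfloor)}$ and $s=\lceil dL^2/K\rceil$. Then $s=n^{\theta(1-\rho)+o(1)}$, $s\ge L^2$ and $s=o(d)$.

The test matrix consists of two independent parts.
\begin{itemize}
\item $M_1$ is a RID with $m_1=\lceil\alpha dL\rceil$ rows. Each entry is $1$ with probability $\pi=1-y^{1/d}$.
\item $M_2$ has $w=\lceil\beta L\ln2\rceil$ blocks of $q=\lceil d/\ln2\rceil$ rows. Each item is placed in one uniformly random row of each block, independently. It has $m_2=wq$ rows.
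\end{itemize}
The laboratories can draw $M_1$ privately, but they cannot afford to draw $M_2$. They choose it from $K$ matrices that are fixed in advance. See Figure~\ref{Alg}.

\begin{figure}[h!]
\begin{center}
\fbox{\fbox{\begin{minipage}{30em}
\begin{center}\underline{{\bf Seeded Group Test$(n,d,r)$}}\end{center}
The matrices $M_2^1,\ldots,M_2^K$ are part of the common plan.
\begin{enumerate}
\item Laboratory $1$ announces a uniformly random $\sigma\in[K]$.
\item For $t\le m_1$, laboratory $t$ privately puts each item in its test with probability $\pi$.
\item For $t\le m_2$, laboratory $m_1+t$ tests row $t$ of $M_2^\sigma$.
\item If $\theta<1/2$ ({\it exhaustive decoder}): output a smallest set that is consistent with the answers.
\item If $\theta\ge1/2$ ({\it linear decoder}): let $S$ be the set of items that are in no negative test. Output the items $z$ such that $a\cap S=\{z\}$ for some test $a$.
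\end{enumerate}
\end{minipage}}}
\end{center}
\caption{An algorithm that uses $\log_2K\le r$ bits of communication.}\label{Alg}
\end{figure}

The linear decoder outputs only defective items. If it succeeds on $I$, then with the same matrix it succeeds on every subset of $I$, because $S$ can only shrink. So for this decoder it is enough to consider $|I|=d$.

The next lemma concerns a truly random $M_2$. It says that the part of the error for which $M_2$ is responsible is exponentially small in $s$.

\begin{lemma}\label{key}
Consider the exhaustive decoder and a set $I$ with $|I|\le d$, or the linear decoder, $\theta\ge1/2$ and $|I|=d$. There is an event ${\cal B}$ with $\Pr[{\cal B}]\le e^{-2s}$ such that, for every value of $M_2$,
$$\Pr[\mbox{the decoder fails and ${\cal B}$ does not occur}\mid M_2]\le2n^{-\epsilon}.$$
\end{lemma}

We first derive the theorem.

\medskip\noindent{\bf Proof of Theorem~\ref{up} for $\rho>0$.} Call $M_2$ {\it good for $I$} if $\Pr[{\cal B}|M_2]\le e^{-s}$. With such a matrix the decoder fails on $I$ with probability at most $e^{-s}+2n^{-\epsilon}$. By Markov's inequality, $M_2$ is good for $I$ with probability at least $1-e^{-s}$.

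As in~\cite{N91}, draw $M_2^1,\ldots,M_2^K$ independently. The probability that at least $2K/L$ of them are not good for $I$ is at most $2^Ke^{-2sK/L}\le2^dn^{-2d}$. There are at most $(n+1)^d$ sets $I$. So for some choice of the $K$ matrices this happens for no~$I$. With this choice the failure probability is at most $2/L+e^{-s}+2n^{-\epsilon}$ for every $I$.\qed

\subsection{The Exhaustive Decoder}
Fix $I$. A test $a$ is a {\it private test} of $z$ if $a\cap I=\{z\}$. For $A\subseteq I$, let $P_i(A)$ be the set of rows of $M_i$ that are private tests of items of $A$. In the Appendix we prove

\begin{lemma}\label{priv}
There are constants $\eta,\gamma>0$ such that, for $i=1,2$ and each $A\subseteq I$ of size $1\le j\le\gamma d$,
$$\Pr[\,|P_i(A)|\le\eta jL\,]\le n^{-(\lambda_i-\epsilon)j}.$$
\end{lemma}

For $j\ge s$ we have $\binom dj\le(eK)^j$, and $K=n^{\theta\rho+o(1)}$. So by (\ref{slack}), for $s\le j\le\gamma d$,
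\begin{equation}\label{few}
\Pr[\mbox{some $A\subseteq I$ of size $j$ has $|P_2(A)|\le\eta jL$}]\le n^{-\epsilon j}.
\end{equation}
Let $C=3\max(1,\ln(1/y))$. Decrease $\gamma$ so that $(C\gamma)^\eta\le e^{-5}$.

Call a non-empty set $A\subseteq I$ {\it weak in $M_i$} if some set $B$ of at most $2|A|$ non-defective items meets every test in $P_i(A)$. A disjoint union of sets that are weak in $M_i$ is weak in $M_i$. For $1\le j\le\gamma d$ we claim that
\begin{equation}\label{cover}
\Pr[\mbox{some $A$ of size $j$ with $|P_i(A)|>\eta jL$ is weak in $M_i$}]\le n^{-2j}.
\end{equation}
To see this, condition on the columns of $I$. We may take $|B|=2j$, so there are at most $n^{3j}$ pairs $(A,B)$. A given row meets $B$ with probability at most $C\gamma$. By independence in $M_1$ and by (F3) in $M_2$, all rows of $P_i(A)$ meet $B$ with probability at most $(C\gamma)^{\eta jL}\le n^{-5j}$.

An {\it exchange of size $j$} is a pair $(A,B)$ with $A\subseteq I$, $B\cap I=\emptyset$ and $j=|A|=\max(|B|,1)$, such that $(I\setminus A)\cup B$ is consistent with the answers. If the decoder fails, there is an exchange. Indeed, suppose $I'\ne I$ is consistent and $|I'|\le|I|$. Every set between $I'$ and $I'\cup I$ is then consistent. So we can take $B=I'\setminus I$ and any $A\subseteq I\setminus I'$ of the right size. In the Appendix we prove

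\begin{lemma}\label{large}
The probability that there is an exchange of size more than $\gamma d$ is $e^{-\Omega(dL)}$.
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{key} for the exhaustive decoder.} Let ${\cal B}$ be the event that there is an exchange of size more than $\gamma d$, or a set of size between $s$ and $\gamma d$ that is weak in $M_2$. By Lemma~\ref{large}, (\ref{few}) and (\ref{cover}), $\Pr[{\cal B}]\le e^{-2s}$.

Fix $M_2$. Among the sets of size less than $s$ that are weak in $M_2$, let $F$ be a largest one. If there is none, let $F=\emptyset$. By Lemma~\ref{priv}, every item of $F$ has more than $\eta L$ private tests in $M_1$, except with probability
\begin{equation}\label{exc}
|F|\,n^{-\lambda_1+\epsilon}\le n^{-\epsilon}.
\end{equation}
So by (\ref{cover}), with probability at least $1-2n^{-\epsilon}$, no subset of $F$ of size at most $\gamma d$ is weak in $M_1$. Assume this, and assume that ${\cal B}$ does not occur.

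Suppose $(A,B)$ is an exchange. Then $|A|\le\gamma d$, and $B$ meets every private test of every item of $A$. The larger of $A\cap F$ and $A\setminus F$ is non-empty and has at least $|B|/2$ items, so it is weak in both matrices. By our assumption it is not $A\cap F$. Hence $A\setminus F$ is weak in $M_2$, and since ${\cal B}$ does not occur, $|A\setminus F|<s$. Then $A\cup F$ is weak in $M_2$ and has fewer than $2s\le\gamma d$ items. It therefore has fewer than $s$ items, which contradicts the choice of $F$. So there is no exchange and the decoder succeeds.\qed

\subsection{Linear Decoding Time}
\noindent{\bf Proof of Lemma~\ref{key} for the linear decoder.} Here $|I|=d$ and $\theta\ge1/2$. Let $Z=S\setminus I$. A defective item is found if and only if one of its private tests misses~$Z$. Let $F$ be the set of defective items all of whose private tests in $M_2$ meet $Z$.

For a small constant $\xi>0$, call the columns of $I$ {\it typical} if $M_1$ has at least $(y-\xi)m_1$ negative rows and each block of $M_2$ has between $(1/2-\xi)q$ and $(1/2+\xi)q$ negative rows. Let ${\cal B}$ be the event that the columns of $I$ are not typical, or $|Z|>\gamma d$, or $|F|\ge s$.

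By McDiarmid's inequality, the columns of $I$ are typical with probability $1-e^{-\Omega(d)}$. Given typical columns, the non-defective items are in $Z$ independently, each with probability at most
$$y^{(y-\xi)m_1/d}(1/2+\xi)^w\le n^{-\lambda_1-\lambda_2+\epsilon}\le n^{-\theta-2\epsilon}.$$
Since $1-\theta\le\theta$, the expected size of $Z$ is $o(d)$. By the Chernoff bound, $|Z|>\gamma d$ has probability at most $e^{-\gamma d}$.

Now condition also on $Z$, where $|Z|\le\gamma d$. In each block, the items of $Z$ are independent and uniform over the positive rows, of which there are at least $q/3$. The blocks remain independent. By (F3), if $|A|=s$ and $|P_2(A)|>\eta sL$, then $A\subseteq F$ with probability at most $(C\gamma)^{\eta sL}\le n^{-5s}$. Together with (\ref{few}) this gives
$$\Pr[{\cal B}]\le e^{-\Omega(d)}+n^{-\epsilon s}+n^{-4s}\le e^{-2s}.$$

For the second claim fix $M_2$. Reveal which rows of $M_1$ are negative, together with their contents. This determines $Z$ and $F$. The decoder can fail in only two ways.

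First, an item of $F$ may have at most $\eta L$ private tests in $M_1$. By symmetry, the conditional probability $f$ of having so few is the same for all items of $I$. By Lemma~\ref{priv}, $\E f\le n^{-\lambda_1+\epsilon}$. So this happens together with $|F|<s$ with probability at most $s\,\E f\le n^{-\epsilon}$.

Second, a defective item may have more than $\eta L$ private tests in $M_1$, all of which meet $Z$. Even after the columns of $I$ are revealed, the entries of $Z$ in the positive rows of $M_1$ are independent and equal to $1$ with probability $\pi$. So this happens together with $|Z|\le\gamma d$ with probability at most $d(C\gamma)^{\eta L}\le n^{-4}$.\qed

\medskip\noindent{\bf Proof of Theorem~\ref{up} for $\rho=0$.} By Lemma~\ref{form}(b) we may take $\beta=0$, and we increase only $\alpha$. Then the first and third inequalities in (\ref{slack}) hold. The algorithm uses $M_1$ alone and needs no seed. In both proofs of Lemma~\ref{key} take $F=I$, and drop from ${\cal B}$ the conditions on $M_2$ and on $|F|$. Then $\Pr[{\cal B}]=o(1)$. The size of $F$ enters only through (\ref{exc}) and the bound $s\,\E f\le n^{-\epsilon}$. Both hold with $d$ in place of $|F|$ and $s$, since now $\lambda_1\ge\theta+3\epsilon$.\qed

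\section{Open Problems}\label{SO}
\begin{enumerate}
\item For $\theta<1/2$ our decoder is an exhaustive search. With unlimited communication, polynomial time is possible~\cite{CGHL20}. Can $c(\theta,\rho)$ be attained in polynomial time for all $\rho$?
\item The matrices $M_2^1,\ldots,M_2^K$ come from the probabilistic method. Find an explicit family.
\item Suppose that each laboratory does $b$ tests and may correlate them freely. How does the number of tests depend on the pair $(b,r)$?
\item We require only that the decoder is correct. What is the trade-off if $M$ must be $(I,d)$-disjunct in the sense of~\cite{BDKS17}, so that every non-defective item is in a negative test? Theorem~\ref{low} applies, but it need not be tight.
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{ACHST20} J. Acharya, C. L. Canonne, Y. Han, Z. Sun and H. Tyagi. Domain compression and its application to randomness-optimal distributed goodness-of-fit. COLT 2020.
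\bibitem{A78} R. Ahlswede. Elimination of correlation in random codes for arbitrarily varying channels. Z. Wahrsch. Verw. Gebiete 44 (1978).
\bibitem{A17} M. Aldridge. The capacity of Bernoulli nonadaptive group testing. IEEE Trans. Inf. Theory 63 (2017). arXiv:1511.05201.
\bibitem{A19} M. Aldridge. Individual testing is optimal for nonadaptive group testing in the linear regime. IEEE Trans. Inf. Theory 65 (2019).
\bibitem{ABJ14} M. Aldridge, L. Baldassini and O. Johnson. Group testing algorithms: bounds and simulations. IEEE Trans. Inf. Theory 60 (2014).
\bibitem{AJS19} M. Aldridge, O. Johnson and J. Scarlett. Group testing: an information theory perspective. Found. Trends Commun. Inf. Theory 15 (2019).
\bibitem{BPS22} W. H. Bay, E. Price and J. Scarlett. Optimal non-adaptive probabilistic group testing in general sparsity regimes. arXiv:2006.01325.
\bibitem{BLM13} S. Boucheron, G. Lugosi and P. Massart. Concentration Inequalities. Oxford University Press, 2013.
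\bibitem{BDKS17} N. H. Bshouty, N. Diab, S. R. Kawar and R. J. Shahla. Non-adaptive randomized algorithm for group testing. ALT 2017. arXiv:1708.02787.
\bibitem{BHH20} N. H. Bshouty, G. Haddad and C. A. Haddad-Zaknoon. Bounds for the number of tests in non-adaptive randomized algorithms for group testing. arXiv:1911.01694.
\bibitem{CGHL19} A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth and P. Loick. Information-theoretic and algorithmic thresholds for group testing. arXiv:1902.02202.
\bibitem{CGHL20} A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth and P. Loick. Optimal group testing. COLT 2020. arXiv:1911.02287.
\bibitem{D43} R. Dorfman. The detection of defective members of large populations. Ann. Math. Statist. 14 (1943).
\bibitem{DR98} D. Dubhashi and D. Ranjan. Balls and bins: a study in negative dependence. Random Structures and Algorithms 13 (1998).
\bibitem{DR82} A. G. D'yachkov and V. V. Rykov. Bounds on the length of disjunctive codes. Probl. Peredachi Inf. 18 (1982).
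\bibitem{JAS19} O. Johnson, M. Aldridge and J. Scarlett. Performance of group testing algorithms with near-constant tests-per-item. arXiv:1612.07122.
\bibitem{KN97} E. Kushilevitz and N. Nisan. Communication Complexity. Cambridge University Press, 1997.
\bibitem{MT11} M. M\'ezard and C. Toninelli. Group testing with random pools: optimal two-stage algorithms. arXiv:0706.3104.
\bibitem{MU05} M. Mitzenmacher and E. Upfal. Probability and Computing. Cambridge University Press, 2005.
\bibitem{N91} I. Newman. Private vs.\ common random bits in communication complexity. Inf. Process. Lett. 39 (1991).
\bibitem{SC16} J. Scarlett and V. Cevher. Phase transitions in group testing. SODA 2016.
\end{thebibliography}

\section*{Appendix}
Besides the inequalities of Chernoff and McDiarmid~\cite{BLM13}, we use the following facts. In the first two, $I$ is a random set whose elements are chosen independently.
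\begin{description}
\item[(F1)] (Harris; see~\cite{BLM13}.) The probability of an intersection of events that are increasing in $I$ is at least the product of their probabilities.
\item[(F2)] (Efron--Stein; see~\cite{BLM13}.) For every real function $f$,
$$\Var f(I)\le\E\sum_{i\in I}\big(f(I)-f(I\setminus\{i\})\big)^2.$$
\item[(F3)] (\cite{DR98}.) If balls are thrown independently into bins, $\ell_i$ is the load of bin $i$, and the functions $f_i$ are non-negative and non-decreasing, then $\E\prod_if_i(\ell_i)\le\prod_i\E f_i(\ell_i)$.
\item[(F4)] (\cite{MU05}, Chapter 5.) If $j$ balls are thrown independently and uniformly into $q$ bins, then the probability of any event determined by the loads is at most $e\sqrt j$ times its probability for independent Poisson loads of mean $j/q$.
\end{description}

\begin{lemma}\label{calc}
Let $0<y<1$ and $0<x\le1$. Then (a) $\ln y\,\ln(1-y)\le\ln^22$, and (b) $y^{1-x}h(y^x)\ge x\,h(y)$.
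\end{lemma}
\begin{proof}
The function $g(y)=-\ln(1-y)/y=\sum_{i\ge1}y^{i-1}/i$ is positive and increasing. The derivative of $\ln y\,\ln(1-y)$ is $g(1-y)-g(y)$, so the maximum is at $y=1/2$. This proves (a). The ratio $h(y)/\psi(y)=1+g(y)/g(1-y)$ is increasing. Since $y^x\ge y$ and $\psi(y^x)=xy^{x-1}\psi(y)$, we get (b).\qed
\end{proof}

\noindent{\bf Proof of Lemma~\ref{priv}.} Let $0<\zeta<1/2$ be a constant. The rows of $M_1$ are in $P_1(A)$ independently, each with probability at least $j\pi y$. Since $\pi=(1-o(1))\ln(1/y)/d$,
$$\E\,\zeta^{|P_1(A)|}\le e^{-(1-\zeta)m_1j\pi y}\le n^{-(1-\zeta-o(1))\lambda_1j}.$$

Consider one block of $M_2$. Place the items of $A$ one by one, and let $D$ be the number of them that land in a row already used by $A$. Each does so with conditional probability at most $j/q\le\gamma$, so $\E\,4^D\le e^{3\gamma j}$. At least $j-2D$ rows contain exactly one item of $A$. Such a row is in $P_2(A)$ unless it meets $I\setminus A$, which has probability at most $1/2+o(1)$. Let $N$ be the number of rows of the block that are in $P_2(A)$. By (F3), the expectation of $\zeta^N$ given the placement of $A$ is at most $(1/2+\zeta)^{j-2D}\le(1/2+\zeta)^j4^D$. The blocks are independent, so
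$$\E\,\zeta^{|P_2(A)|}\le\left((1/2+\zeta)e^{3\gamma}\right)^{wj}.$$

For small enough $\zeta$ and $\gamma$ we get $\E\,\zeta^{|P_i(A)|}\le n^{-(\lambda_i-\epsilon/2)j}$ for $i=1,2$. Take $\eta=\epsilon/(2\ln(1/\zeta))$ and apply Markov's inequality.\qed

\medskip\noindent{\bf Proof of Lemma~\ref{large}.} Let $y_1=y$, $y_2=1/2$ and $|I|=\kappa d$, and let $\xi>0$ be a small constant. For $I'\subseteq I$, the number of rows of $M_i$ that miss $I'$ has mean $m_iy_i^{|I'|/d}+o(dL)$. It is a function of $O(dL)$ independent choices, each of which changes it by at most $1$. By McDiarmid's inequality and a union bound over at most $2^d$ subsets, with probability $1-e^{-\Omega(dL)}$ it is within $\xi dL$ of $m_iy_i^{|I'|/d}$ for all $I'$ and $i$. Condition on columns of $I$ with this property.

Fix $A$ and $B$ of size $j=xd$, where $\gamma<x\le\kappa$. For $(A,B)$ to be an exchange, $B$ must miss all negative rows, and it must meet all rows that meet $A$ and miss $I\setminus A$. Up to an error of $2\xi dL$, the numbers of these rows in $M_i$ are $m_iy_i^\kappa$ and $m_i(y_i^{\kappa-x}-y_i^\kappa)$.

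The rows of $M_1$ miss $B$ independently with probability $y_1^x$. By (F4), at the cost of a factor $(e\sqrt j)^w=e^{O(L^2)}$, we may treat the rows of $M_2$ as missing $B$ independently with probability $e^{-j/q}=y_2^x+o(1)$. By Lemma~\ref{calc}(b) and $\kappa\le1$,
$$y_i^\kappa\ln\frac1{y_i^x}+(y_i^{\kappa-x}-y_i^\kappa)\ln\frac1{1-y_i^x}=y_i^{\kappa-x}h(y_i^x)\ge x\,h(y_i).$$
So $(A,B)$ is an exchange with probability at most
$$\exp\big(-x(m_1h(y)+m_2\ln2)+O(\xi dL)\big),$$
where the implied constant does not depend on $\xi$. By (\ref{slack}), this is at most $n^{-(1-\theta+2\epsilon)j}$ if $\xi$ is small enough. The number of pairs of size $j$ is at most $2^d(en/j)^j=n^{(1-\theta+o(1))j}$. Summing over $j>\gamma d$ completes the proof.\qed

\end{document}
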